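# UNIVERSAL PRIORS AND APPROXIMATION THRESHOLDS FOR MINIMAX STOCHASTIC PROBLEMS WITH INDEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

The prior that turns a min–max stochastic program into an expected value problem usually depends on the loss. We ask how well a prior chosen in advance can do when there are $k$ independent components, each with an unknown distribution from a fixed family. The family has bounded second moments and is either centered, for convex losses, or nonnegative, for nondecreasing convex losses. We associate with it an index $\kappa$, which for scalar components is determined by the news vendor problem. For two-stage linear programs whose recourse cost is nonnegative and positively homogeneous in the random data, one product prior gives approximation ratio $\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm has a smaller constant ratio. For families with bounded, full-dimensional support, sampling gives ratio $\kappa+\varepsilon$ in polynomial time. With mean zero, variance at most $\sigma^2$ and support in $[-a,b]$, where $ab\ge\sigma^2$, the threshold is $(1+\frac12\ln(ab/\sigma^2))^{1/2}$. Without support bounds it is $(1+o(1))(\frac12\ln k)^{1/2}$, and a Student prior attains it.

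*Keywords:* Stochastic programming; Min–max optimization; Convex order; Problem of moments; Hardness of approximation; Sample average approximation

## 1 INTRODUCTION

Many stochastic programs are driven by a large number of independent quantities, such as demands at different locations, about each of which little is known. Let $\omega=(\omega_1,\dots,\omega_k)$ have independent components $\omega_i\in\mathbb R^d$, whose distributions are unknown, possibly different, members of a family $\mathcal P$. Protecting against the worst case leads to the problem

$$
f^*:=\inf_{x\in S}\Big\{f(x):=\sup_{\mu_1,\dots,\mu_k\in\mathcal P}\mathbb E_{\mu_1\otimes\cdots\otimes\mu_k}[\phi(x,\omega)]\Big\}. \tag{1.1}
$$

Shapiro and Kleywegt [22] proved that, under regularity conditions, a solution of a convex min–max problem also solves the expected value problem for a suitable mixture of the permissible distributions. The mixture depends on $\phi$, and finding it amounts to solving the min–max problem. They also noticed an exception: for the news vendor, one distribution built directly from $\mathcal P$ gives the min–max solution at all prices. This raises two questions. How well can (1.1) be solved by choosing a prior $\pi$ once, without looking at the loss, and solving

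$$
\min_{x\in S}\big\{g(x):=\mathbb E_{\pi^{\otimes k}}[\phi(x,\omega)]\big\}\,? \tag{1.2}
$$

And how much can be gained by any more elaborate method?

For losses convex in $\omega$, problems (1.1) and (1.2) coincide if $\mathcal P$ has a greatest element $\pi$ in the convex order. This happens for given mean and range [15], for given mean, range and mean absolute deviation [5,18], and for symmetric unimodal distributions on an interval [3]. It fails for Scarf's mean and variance model [21]. There the least upper bound of $\mathcal P$ is known and has been used to bound risks [8,12,16], but it lies outside $\mathcal P$.

The set of product measures is not convex, so the usual duality methods do not apply to (1.1). Recent work on such sets gives exact reformulations for separable losses [7] and convergent relaxations for concave losses with identically distributed components [13]. The hardness and approximation results in [1,6,14] concern ambiguity sets that do not impose independence. To our knowledge, no approximation threshold for (1.1) was known for any family without a greatest element.

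We answer both questions for every family with bounded second moments that is centered or, for nondecreasing losses, nonnegative. Let $\kappa$ be the smallest factor by which some member of the closed convex hull of $\mathcal P$ must be dilated to dominate all of $\mathcal P$. When $\kappa$ is finite, the dilated measure is a prior whose expected loss lies between the worst cases for $\mathcal P$ and for the $\kappa$-fold dilation of $\mathcal P$. For the homogeneous two-stage linear programs defined in Section 2, it therefore has approximation ratio $\kappa$. This half of the answer is elementary.

The main result is the converse (Theorem 2.1). For each such family, a smaller constant ratio is impossible in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This applies both to the optimal value and to decisions. Thus, among families with bounded, full-dimensional support, those whose closed convex hull has a greatest element are the only ones that admit an approximation scheme. For Scarf's family on the real line $\kappa=\infty$, and we determine the threshold as a function of $k$, including its leading constant (Theorem 3.1).

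The idea of converting the gap of one relaxation into a matching hardness result comes from Raghavendra [19] and Vondrák [24]. We use the long code [4], decoding from squared first-order coefficients in the spirit of [11], and random partitions as in [10]. Testing the convex order by maximal correlation is known [25], and the passage from values to decisions uses a pruning argument of the kind in [17]. The new step is to turn a dual certificate for $\kappa$, for an arbitrary family, into a hard recourse function.

## 2 MIN–MAX PROBLEMS WITH INDEPENDENT COMPONENTS

In this section we define the index and show that it is the approximation threshold. The dimension $d$ and the nonempty family $\mathcal P$ are fixed and are not part of the input. We make the following assumptions.

**(A1)** $\sigma^2:=\sup_{\mu\in\mathcal P}\int|\xi|^2\,d\mu<\infty$.

**(A2)** Either all members of $\mathcal P$ have mean zero (the *centered case*, with $K:=\mathbb R^d$), or all are supported on $K:=\mathbb R^d_+$ (the *monotone case*).

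A function of one or several components is *admissible* if it is finite and convex and, in the monotone case, nondecreasing in every coordinate. Such a function is an increasing limit of polyhedral admissible functions. For measures with finite first moments, write $\mu\preceq\nu$ if $\int u\,d\mu\le\int u\,d\nu$ for all admissible $u$ on $\mathbb R^d$. This is the convex order in the centered case and the increasing convex order in the monotone case [16].

Let $D_t\mu$ be the distribution of $t\xi$ for $\xi\sim\mu$. Let $\mathcal C$ be the weak closure of $\operatorname{conv}\mathcal P$. By (A1), $\mathcal C$ is compact, and on it weak convergence agrees with convergence in the Wasserstein distance $W_1$. For a function $u$ of any number of components, denote

$$
\mathcal E(u):=\sup_{\mu_1,\mu_2,\ldots\in\mathcal P}\mathbb E_{\mu_1\otimes\mu_2\otimes\cdots}[u(\omega)].
$$

We use three simple facts, in which $u$ is admissible.

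**(F1)** If $\mu_i\preceq\nu_i$ for all $i$, then $\mathbb E_{\otimes\mu_i}[u]\le\mathbb E_{\otimes\nu_i}[u]$.

**(F2)** If $\mu_i\in\mathcal C$ for all $i$, then $\mathbb E_{\otimes\mu_i}[u]\le\mathcal E(u)$.

**(F3)** Let $\mu,\nu$ be centered or, in the monotone case, supported on $K$. If $\mu(\cdot)\le t\nu(\cdot)$ setwise, then $\mu\preceq D_t\nu$.

For Lipschitz $u$, the first two follow by changing one factor at a time, and the general case follows by monotone convergence. For (F3), subtract from $u$ a tangent plane at $0$ or, in the monotone case, the constant $u(0)$. Then $u(0)=0$ and $u\ge0$ on $K$, so $\int u\,d\mu\le t\int u\,d\nu\le\int u(t\xi)\,d\nu$.

**Definition 2.1** The *index* of $\mathcal P$ is

$$
\kappa:=\inf\{t\ge1:\ \text{there is }\mu\in\mathcal C\text{ with }\nu\preceq D_t\mu\text{ for all }\nu\in\mathcal P\}. \tag{2.1}
$$

If $\kappa<\infty$, then by compactness the infimum is attained at some $\mu^*\in\mathcal C$. A *universal prior* is a measure $\pi$ with $\nu\preceq\pi\preceq D_\kappa\mu^*$ for all $\nu\in\mathcal P$, for example $\pi=D_\kappa\mu^*$.

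**PROPOSITION 2.1** *Let $\pi$ be a universal prior, and let $\phi(x,\cdot)$ be admissible for every $x\in S$. Then*

$$
f(x)\le g(x)\le\mathcal E\big(\phi(x,\kappa\,\cdot)\big). \tag{2.2}
$$

*Suppose also that for each $x\in S$ there is $x'\in S$ with $\phi(x',\kappa\omega)\le\kappa\phi(x,\omega)$ for all $\omega\in K^k$. Then every solution $\bar x$ of (1.2) satisfies $f(\bar x)\le g(\bar x)\le\kappa f^*$.*

*Proof* Inequalities (2.2) follow from (F1) and (F2). For any $x\in S$, they give $g(\bar x)\le g(x')\le\mathcal E(\phi(x',\kappa\,\cdot))\le\kappa f(x)$. ■

A *recourse function* is a function

$$
Q(\omega)=\min\{q\cdot\eta:\ W\eta\ge H\omega,\ \eta\ge0\}
$$

with rational data, where $q\ge0$, the constraints are feasible for every right hand side, and $H\ge0$ in the monotone case. It is nonnegative, sublinear and admissible. The class contains $(z\cdot\omega)_+$ for rational $z\in K^k$. It is closed under sums, maxima and positive rational multiples, and the sizes of the descriptions add, up to a small overhead.

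A *linear problem* is a problem (1.1) in which $S$ is a nonempty rational polytope and

$$
\phi(x,\omega)=c\cdot x+Q(x,\omega),\qquad Q(x,\omega)=\min\{q\cdot\eta:\ W\eta\ge H(x)\omega,\ \eta\ge0\}. \tag{2.3}
$$

Here the data are rational and $H(x)$ is affine in $x$. For every $x\in S$ we require that $c\cdot x\ge0$ and that $q,W,H(x)$ satisfy the sign and feasibility conditions above. Linear problems satisfy the last hypothesis of Proposition 2.1 with $x'=x$. That hypothesis also holds, with $x'=\kappa x$, for two-stage covering problems with $x\ge0$ and constraints $Tx+W\eta\ge\omega$.

An algorithm has *ratio $t$ for the value* if, with probability at least $2/3$, it returns a number in $[f^*,tf^*]$. It has *ratio $t$ for decisions* if, with the same probability, it returns $x\in S$ with $f(x)\le tf^*$.

We next derive a dual description of $\kappa$. A *test* consists of rational vectors $z_1,\dots,z_s\in K$ and positive rational probabilities $p_1,\dots,p_s$, with $\sum p_lz_l=0$ in the centered case. Its value at a measure $\nu$ is

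$$
\rho(\nu):=\max\{\mathbb E[z_I\cdot\xi]:\ \xi\sim\nu,\ \mathbb P(I=l)=p_l\}=\min_{b\in\mathbb R^s}\int u_b\,d\nu, \tag{2.4}
$$

where the maximum is over joint distributions and

$$
u_b(\xi):=\sum_lp_lb_l+\max_l(z_l\cdot\xi-b_l).
$$

The second equality in (2.4) is Kantorovich duality [23]. Thus $\rho$ is concave and $W_1$-Lipschitz, and $\rho(D_t\nu)=t\rho(\nu)$. Taking $I$ independent of $\xi$ shows that $\rho(\nu)\ge0$ whenever $\nu$ is supported on $K$.

**PROPOSITION 2.2** *If $1\le t<\kappa$, there are tests $\rho_1,\dots,\rho_m$ and measures $\mu_1,\dots,\mu_m\in\mathcal P$ such that*

$$
A_0:=\sum_{j=1}^m\rho_j(\mu_j)>tB_0,\qquad B_0:=\max_{\mu\in\mathcal C}\sum_{j=1}^m\rho_j(\mu). \tag{2.5}
$$

*Proof* Fix $\mu\in\mathcal C$. By (2.1) there are $\nu\in\mathcal P$ and an admissible $u$ with $\int u\,d\nu>\int u\,d(D_t\mu)$. By approximation we may take $u(\xi)=\max_l(z_l\cdot\xi-b_l)$ with rational $z_l\in K$. Let $p_l$ be the $\nu$-probability that $l$ is the first maximizing index. Deleting the pieces with $p_l=0$ preserves the strict inequality. For the resulting $\rho$,

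$$
\rho(\nu)\ge\int u_b\,d\nu>\int u_b\,d(D_t\mu)\ge t\rho(\mu).
$$

Both ends depend continuously on $p$, so $p$ can be made rational. In the centered case we then subtract $\sum p_lz_l$ from every $z_l$, which changes neither end.

The inequality $\rho(\nu)>t\rho(\mu)$ persists in a neighborhood of $\mu$. By compactness there are finitely many pairs $(\rho_j,\mu_j)$ with

$$
\min_{\mu\in\mathcal C}\max_j\,[\rho_j(\mu_j)-t\rho_j(\mu)]>0 .
$$

The bracketed functions are convex and continuous in $\mu$. By the minimax theorem, some convex combination of them has a positive minimum on $\mathcal C$. Take its weights rational and absorb them into the vectors of the tests. ■

Necessarily $m\ge2$ and $B_0>0$. Inequality (2.5) says that an adversary who knows which test will be applied to a component gains a factor greater than $t$ over one who does not. We shall make this knowledge hard to compute.

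An instance of *Label Cover* consists of a bipartite multigraph with sides $V,V'$, rational edge weights $\lambda_e$ summing to one, label sets $\Sigma,\Sigma'$, and a partial map $\tau_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(v,w)$ if $\tau_e$ sends the label of $v$ to the label of $w$. The *value* is the largest total weight of satisfied edges. We use two known results.

**(LC1)** For each $\gamma>0$ there is a polynomial time map that sends satisfiable Boolean formulas to instances of value $1$, and other formulas to instances of value at most $\gamma$. The label sets depend only on $\gamma$ [2,20].

**(LC2)** If label sets of polynomial size are allowed, then for formulas of length at most $L$ one can take $\gamma=(\ln L)^{-c}$, for any fixed $c$ [9, Corollary 1.4]. (The bound there is expressed through the size $L'$ of the instance. If $L'<L$, apply $\lfloor\ln L/\ln L'\rfloor$ parallel repetitions [9, Corollary 1.3].)

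For a block $y=(y_1,\dots,y_n)$ of components, let $\|y\|^2:=n^{-1}\sum|y_i|^2$.

**LEMMA 2.1** *Let $Q_\ell$, $\ell\in\Sigma$, be recourse functions of $n$ components. Suppose that a continuous function $B\ge0$ on $K^n$ and a number $\Gamma>0$ satisfy*

$$
\sum_{\ell\in\Sigma}\big(Q_\ell(y)-B(y)\big)_+^2\le\Gamma^2\|y\|^2,\qquad y\in K^n. \tag{2.6}
$$

*Given a Label Cover instance, assign a block $\omega_v$ of $n$ components to each $v\in V$, and define*

$$
Q(\omega):=\sum_{w\in V'}\ \max_{a\in\Sigma'}\sum_{e=(v,w)}\lambda_e\max_{\ell:\,\tau_e(\ell)=a}Q_\ell(\omega_v), \tag{2.7}
$$

*where an empty maximum is zero. Then $Q$ is a recourse function of size polynomial in the sizes of the instance and of the $Q_\ell$. If the instance has value $1$, then $\mathcal E(Q)\ge\min_\ell\mathcal E(Q_\ell)$. If it has value at most $\gamma$, then $\mathcal E(Q)\le\mathcal E(B)+\Gamma\sigma\sqrt\gamma$.*

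*Proof* The first assertion follows from the closure properties of recourse functions. A labeling $\ell(\cdot)$ of value $1$ gives $Q(\omega)\ge\sum_{e=(v,w)}\lambda_eQ_{\ell(v)}(\omega_v)$. The distributions of different blocks can be chosen separately, which proves the second assertion.

Now let the value be at most $\gamma$, and fix $\omega$ with all components in $K$. Label each $w$ by a maximizer $a$ in (2.7). For an edge $e=(v,w)$, let $\ell_e$ attain the inner maximum, and put $r_e:=(Q_{\ell_e}(\omega_v)-B(\omega_v))_+$. Put $r_e:=0$ if the maximum is empty. Then

$$
Q(\omega)\le\sum_e\lambda_eB(\omega_v)+\sum_e\lambda_er_e .
$$

By (2.6), we can label each $v$ at random so that $\ell$ has probability at least $(Q_\ell(\omega_v)-B(\omega_v))_+^2/(\Gamma^2\|\omega_v\|^2)$. Blocks with $\omega_v=0$ have $r_e=0$ and can be ignored. The expected satisfied weight is at most $\gamma$, so

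$$
\sum_e\lambda_e\frac{r_e^2}{\Gamma^2\|\omega_v\|^2}\le\gamma .
$$

The Cauchy–Schwarz inequality gives $\sum_e\lambda_er_e\le\Gamma\sqrt\gamma\,(\sum_e\lambda_e\|\omega_v\|^2)^{1/2}$. This holds for every $\omega$. Taking expectations and using (A1) completes the proof. ■

A *gap reduction* is a polynomial time procedure that receives a large number $L$ and a formula of length at most $L$, and returns a recourse function $Q$ of $k_0$ components. It must ensure that $\mathcal E(Q)\ge\alpha$ if the formula is satisfiable and $\mathcal E(Q)\le\beta$ otherwise. The numbers $k_0$ and $\alpha>\beta>0$ depend only on $L$, and $\alpha$ is a rational number computed by the procedure. We allow randomization, with failure probability decreasing faster than any power of $L$. Unused components can always be added to reach the number $k_0$.

**PROPOSITION 2.3** *If $1\le t<\kappa$, there is a deterministic gap reduction with constants $\alpha>t\beta$.*

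*Proof* Take the tests and measures of Proposition 2.2, and rational $\alpha<A_0$ and $\beta>B_0$ with $\alpha>t\beta$. Let $\Lambda$ bound the norms of all vectors in the tests.

Index the components of a block by $i\in\{1,\dots,m\}^\Sigma$, so that $n=m^{|\Sigma|}$. Let $\hat y$ be the empirical distribution of all components $y_i$, and let $\hat y_{\ell j}$ be that of the components with $i_\ell=j$. Define

$$
Q_\ell(y):=\sum_{j=1}^m\rho_j(\hat y_{\ell j})_+,\qquad B(y):=\sum_{j=1}^m\rho_j(\hat y).
$$

On $K^n$ the positive parts have no effect, and $B\ge0$. Each $\rho_j(\hat y_{\ell j})$ is the optimal value of a transportation problem. It is therefore a maximum of finitely many linear forms with rational coefficients in $K^n$, and $Q_\ell$ is a recourse function. For components with distributions in $\mathcal P$, the mean of $\hat y$ belongs to $\mathcal C$. Hence (2.4) gives $\mathcal E(B)\le B_0$.

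To verify (2.6), fix $y\in K^n$. Let $u_j$ be a minimizing function in (2.4) for $\rho_j(\hat y)$. Regard $U_j(i):=u_j(y_i)$ as a random variable, with $i$ uniformly distributed. By (2.4),

$$
Q_\ell(y)-B(y)\le\sum_{j=1}^m\big(\mathbb E[U_j\mid i_\ell=j]-\mathbb E[U_j]\big).
$$

For fixed $j$, the functions $(m\mathbf 1_{\{i_\ell=j\}}-1)/\sqrt{m-1}$, $\ell\in\Sigma$, are orthonormal and have mean zero. Since $u_j$ is $\Lambda$-Lipschitz, Bessel's inequality gives

$$
\sum_\ell\big(\mathbb E[U_j\mid i_\ell=j]-\mathbb E[U_j]\big)^2\le(m-1)\operatorname{Var}U_j\le m\Lambda^2\|y\|^2 .
$$

Thus (2.6) holds with $\Gamma^2=m^3\Lambda^2$, which does not depend on $\Sigma$.

Choose $\gamma$ so that $B_0+\Gamma\sigma\sqrt\gamma\le\beta$, and apply (LC1). It remains to bound $\mathcal E(Q_\ell)$ from below. Give component $i$ the distribution $\mu_{i_\ell}$. Then $\hat y_{\ell j}$ is the empirical distribution of $m^{|\Sigma|-1}$ independent draws from $\mu_j$, and its expected $W_1$-distance from $\mu_j$ tends to zero as $|\Sigma|\to\infty$. We may enlarge $\Sigma$ by labels on which no $\tau_e$ is defined, without changing the value. For a sufficiently large constant $|\Sigma|$ we obtain $\mathcal E(Q_\ell)\ge\alpha$ for all $\ell$. The functions $Q_\ell$ have constant size, and Lemma 2.1 gives the reduction. ■

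**LEMMA 2.2** *Suppose that a gap reduction exists. Fix $\theta\in(0,1)$ and an integer $M>2/\theta$. Suppose that, for all large $L$, a randomized polynomial time algorithm has ratio $(1-\theta)\alpha/\beta$ on linear problems with $k_0$ or $Mk_0$ components, either for the value or for decisions. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof* For the value, take $\phi=Q$ and compare the output with $\alpha$.

For decisions, we test the satisfiability of a formula by fixing its variables one at a time, in both ways. We keep a list of fewer than $M$ partially evaluated formulas, one of which is satisfiable if the original is. It suffices to show how to delete one of $M$ formulas $\chi_1,\dots,\chi_M$ without deleting the only satisfiable one.

Apply the reduction to each formula $\bigvee_{i\ne j}\chi_i$, obtaining functions $Q^j$ of disjoint sets of components $\omega^j$. Let $S$ be the unit simplex in $\mathbb R^M$, and put

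$$
\phi(x,\omega):=\sum_jQ^j(x_j\omega^j)=\sum_jx_jQ^j(\omega^j).
$$

This is a linear problem, and $f(x)=\sum_jx_j\mathcal E(Q^j)$. Suppose that $\chi_{j^*}$ is the only satisfiable formula. Then $f^*\le\beta$ and $f(x)\ge\alpha(1-x_{j^*})$. Every successful run of the algorithm therefore returns $x_{j^*}\ge\theta$.

Run the algorithm $L$ times, and in each run mark the indices with $x_j\ge\theta$, ignoring outputs outside $S$. A run marks at most $1/\theta$ indices, so at most $2/\theta<M$ indices are marked in half or more of the runs. Delete any other index. It differs from $j^*$ except with exponentially small probability, and only linearly many deletions are needed. ■

The positive computational statement needs one more condition.

**(A3)** The union of the supports of the members of $\mathcal P$ is bounded and spans $\mathbb R^d$.

**THEOREM 2.1** *Suppose that (A1) and (A2) hold.*

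(a) *If $\kappa<\infty$, then for every linear problem each solution $\bar x$ of (1.2), with a universal prior, satisfies $f(\bar x)\le g(\bar x)\le\kappa f^*$.*

(b) *If (A3) holds, then $\kappa<\infty$. For each fixed $\varepsilon>0$, sample average approximation then gives a randomized polynomial time algorithm for linear problems with ratio $\kappa+\varepsilon$, both for the value and for decisions.*

(c) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm for linear problems has a constant ratio $t<\kappa$, either for the value or for decisions.*

*In particular, if (A3) holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every ratio $1+\varepsilon$ is achievable in randomized polynomial time if and only if $\mathcal C$ has a greatest element for $\preceq$.*

*Proof* Part (a) follows from Proposition 2.1, and part (c) from Proposition 2.3 and Lemma 2.2. Part (b) is proved in Section 4. By (2.1), $\kappa=1$ exactly when $\mathcal C$ has a greatest element. ■

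*Remark 2.1* For deterministic algorithms, the same proof gives (c) under the assumption $\mathrm P\ne\mathrm{NP}$. The hard instances for the value have randomness only in the right hand side, while those for decisions use a random technology matrix. Part (c) extends to every larger class of losses. It does not exclude better algorithms for special losses, or for components required to have identical distributions.

*Remark 2.2* Among priors, optimality holds without any complexity assumption. Let $t<\kappa$ and let $k$ be large. Then no joint distribution $\Pi$, product or not, satisfies $\mathcal E(Q)\le\mathbb E_\Pi[Q]\le t\,\mathcal E(Q)$ for all recourse functions. Indeed, let $\bar Q$ be the average of the functions $Q_\ell$ in Proposition 2.3. The first inequality forces $\mathbb E_\Pi[\bar Q]\ge\alpha$. But (2.6) gives $\mathcal E(\bar Q)\le B_0+\Gamma\sigma|\Sigma|^{-1/2}\le\beta$ for large $\Sigma$.

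## 3 EXAMPLES AND DISCUSSION

We now evaluate the threshold for several standard families.

### 3.1 The News Vendor Problem

Let $d=1$. The function $x\mapsto\sup_{\mu\in\mathcal P}\int(\xi-x)_+\,d\mu$ is convex and nonincreasing. It tends to zero at $+\infty$, and its sum with $x$ has a finite limit at $-\infty$. Hence there is a unique distribution $\bar\pi$ with

$$
\int(\xi-x)_+\,d\bar\pi=\sup_{\mu\in\mathcal P}\int(\xi-x)_+\,d\mu,\qquad x\in\mathbb R. \tag{3.1}
$$

This is the construction of [22, Section 3.1], written for shortages. On the line, $\preceq$ is the pointwise order of these integrals [16], so $\bar\pi$ is the least upper bound of $\mathcal P$.

Consider a news vendor who pays $p\in(0,1)$ per unit ordered in advance and $1$ per unit of shortage. The optimal costs with a known distribution and with an unknown one are

$$
T_p(\mu):=\min_x\Big\{px+\int(\xi-x)_+\,d\mu\Big\},\qquad \bar T_p:=T_p(\bar\pi).
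$$

Recall that $T_p(\mu)$ is the integral over $(0,p)$ of the nonincreasing quantile function of $\mu$.

**PROPOSITION 3.1** *Let $d=1$ and $\mathcal P\ne\{\delta_0\}$. Then*

$$
\kappa=\min_{\mu\in\mathcal C}\ \sup_{0<p<1}\frac{\bar T_p}{T_p(\mu)}, \tag{3.2}
$$

*and $\bar\pi$ is a universal prior whenever $\kappa<\infty$.*

*Proof* By conjugacy, $\int(\xi-x)_+\,d\mu=\sup_p\{T_p(\mu)-px\}$. Hence $D_t\mu$ dominates $\mathcal P$ if and only if $\bar T_p\le tT_p(\mu)$ for all $p$. The last assertion holds because $\bar\pi$ is the least upper bound. ■

Thus the news vendor determines the approximability of all linear problems with scalar components. The threshold measures how closely one distribution in $\mathcal C$ can be least favorable at all prices simultaneously.

### 3.2 Known Mean and Variance

**PROPOSITION 3.2** *Let $\mathcal P$ consist of all distributions on $[-a,b]$ with mean zero and variance at most $\sigma^2$, where $a,b>0$ and $ab\ge\sigma^2>0$. Then*

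$$
\kappa=\Big(1+\tfrac12\ln\frac{ab}{\sigma^2}\Big)^{1/2}.
$$

*Proof* Take $\sigma=1$. If $\bar\pi\preceq D_t\mu$ with $\mu\in\mathcal C=\mathcal P$, then $\operatorname{Var}\bar\pi\le t^2$. Conversely, $D_{1/t}\bar\pi\in\mathcal P$ for $t^2=\operatorname{Var}\bar\pi\ge1$. So $\kappa^2=\operatorname{Var}\bar\pi$.

The measure $\bar\pi$ is the stop-loss maximal distribution studied in [12], and we compute its variance for completeness. By the minimax theorem, $\bar T_p=\max_{\mu\in\mathcal P}T_p(\mu)$. The support bounds and the Cauchy–Schwarz inequality give the upper bound in

$$
\bar T_p=\min\{bp,\ \sqrt{p(1-p)},\ a(1-p)\}.
$$

It is attained by the two-point distribution with mass $p$ at $\bar T_p/p$ and mass $1-p$ at $-\bar T_p/(1-p)$. The break points are $p_0=1/(1+b^2)$ and $p_1=a^2/(1+a^2)$. Since $d\bar T_p/dp$ is the quantile function of $\bar\pi$,

$$
\operatorname{Var}\bar\pi=b^2p_0+a^2(1-p_1)+\int_{p_0}^{p_1}\Big(\frac1{4p(1-p)}-1\Big)dp=1+\tfrac12\ln(ab).\qquad■
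$$

For example, if deviations are bounded by $3\sigma$, the threshold is $\sqrt{1+\ln3}\approx1.449$.

Now remove the support bounds and take $\sigma=1$. Then $\bar T_p=\sqrt{p(1-p)}$, and $\bar\pi$ has density $\frac12(1+\xi^2)^{-3/2}$. This is a scaled Student distribution with two degrees of freedom [8,16]. Its variance is infinite, so $\kappa=\infty$ and Theorem 2.1 rules out every constant ratio. Nevertheless, the same prior is asymptotically optimal.

**THEOREM 3.1** *Let $\mathcal P$ consist of all distributions on $\mathbb R$ with mean zero and variance at most one.*

(a) *Every nonnegative sublinear function $Q$ on $\mathbb R^k$ satisfies*

$$
\mathcal E(Q)\le\mathbb E_{\bar\pi^{\otimes k}}[Q]\le\Big(\sqrt{1+\tfrac12\ln k}+\tfrac32\Big)\mathcal E(Q).
$$

*Linear problems can be solved in randomized polynomial time with ratio $\sqrt{\frac12\ln k}+O(1)$, for the value and for decisions.*

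(b) *Let $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm for linear problems has ratio $(1-\varepsilon)\sqrt{\frac12\ln k}$ for all large $k$, either for the value or for decisions.*

*Proof of* (a) The first inequality is (F1). Let $\mathbf e_i$ be the unit vectors. Give each component the values $\pm\sqrt k$ with probability $1/(2k)$ each, and the value zero otherwise. Retaining only the outcomes with exactly one nonzero component, and using $(1-1/k)^{k-1}\ge1/3$, we get

$$
\sum_{i=1}^k[Q(\mathbf e_i)+Q(-\mathbf e_i)]\le6\sqrt k\,\mathcal E(Q). \tag{3.3}
$$

Let $Y\sim\bar\pi^{\otimes k}$, and let $Y'$ be its projection onto $[-\sqrt k,\sqrt k]^k$. Since $\mathbb P(|Y_i|>x)=1-x/\sqrt{1+x^2}$, integration gives

$$
\operatorname{Var}Y_i'\le\operatorname{arsinh}\sqrt k\le1+\tfrac12\ln k,\qquad \mathbb E(Y_i-\sqrt k)_+\le\frac1{4\sqrt k}.
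$$

By homogeneity, $\mathbb E\,Q(Y')\le(1+\frac12\ln k)^{1/2}\mathcal E(Q)$. By sublinearity, symmetry and (3.3), $\mathbb E\,Q(Y-Y')\le\frac32\mathcal E(Q)$. Adding these bounds proves the second inequality. The algorithm is given in Section 4.

*Proof of* (b) We construct a gap reduction. The long code is now too large, so we replace it by random partitions.

Fix a small $\delta>0$ with $1/\delta$ an integer, and a rational $\zeta<1$ close to one. Use (LC2) with $\gamma=(\ln L)^{-7}$. Let $L^{c_0}$, with $c_0$ an integer, bound the size of the instance and of its label sets. Put $n:=L^{c_0/\delta}$ and $k_0:=n^{1+\delta}$. Let $p_j:=\zeta^{2j}$ for $j=1,\dots,J$, where $J$ is the largest integer with $p_J\ge n^{\delta-1}$. There are $m:=2J=O(\ln n)$ *types* $(j,\pm)$. All estimates below are for large $L$.

For each $\ell\in\Sigma$ and each $i\in[n]:=\{1,\dots,n\}$, choose a type independently and uniformly. This partitions $[n]$ into groups $G_{\ell j\pm}$ for each $\ell$. Put $s_0:=6m\delta^{-2}\ln n$ and $s_1:=\lceil2s_0\rceil$. Except with probability decreasing faster than any power of $L$, the following hold.

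(i) Every group has at least $(1-\delta)n/m$ elements.

(ii) For every type and every $I\subseteq[n]$ with $|I|\ge s_0$, fewer than $s_1$ labels $\ell$ satisfy $m|I\cap G_{\ell j\pm}|>(1+\delta)|I|$.

Property (i) follows from the Chernoff bound. For (ii), a given label is exceptional for a given set of size $s$ with probability at most $\exp(-\delta^2s/(3m))$, independently of the other labels. Since $|\Sigma|\le n$, the failure probability is at most

$$
m\sum_{s\ge s_0}n^sn^{s_1}\exp\Big(-\frac{s_1\delta^2s}{3m}\Big)\le m\sum_{s\ge s_0}n^{-s}.
$$

For $r>0$ and $G\subseteq[n]$, define the recourse function

$$
\operatorname{top}_r(y;G):=\min_{b\ge0}\Big\{rb+\sum_{i\in G}(y_i-b)_+\Big\}.
$$

It is the sum of the $r$ largest positive parts $(y_i)_+$, $i\in G$, interpolated linearly in $r$. Put

$$
Q_\ell(y):=\frac mn\sum_{j,\pm}\zeta^{-j}\operatorname{top}_{p_jn/m}(\pm y;G_{\ell j\pm}),\qquad
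Q_0(y):=\frac1n\sum_{j,\pm}\zeta^{-j}\operatorname{top}_{p_jn}(\pm y;[n]).
$$

First we bound $Q_0$. Let $w(u):=\sum_j\zeta^{-j}\mathbf 1_{\{u\le p_j\}}$ on $(0,1)$. Then $Q_0(y)$ is the integral of $w$ against the sum of the nonincreasing rearrangements of $y_+$ and $(-y)_+$. Also $\int w^2=\sum_{j,j'}\zeta^{|j-j'|}\le J(1+\zeta)/(1-\zeta)$. Consequently

$$
Q_0(y)\le\Delta\|y\|,\qquad\Delta^2:=2J\,\frac{1+\zeta}{1-\zeta}. \tag{3.4}
$$

Next we verify (2.6). Fix a type and a vector $U\in\mathbb R^n_+$. Apply (ii) to the level sets of $U$ of size at least $s_0$, use $|I\cap G|\le s_0$ for the smaller ones, and integrate over the levels. This gives numbers $r_\ell\ge0$ with

$$
m\sum_{i\in G_{\ell j\pm}}U_i\le(1+\delta)\sum_{i=1}^nU_i+ms_0\max_iU_i+r_\ell,\qquad\sum_\ell r_\ell\le s_1m\sum_{i=1}^nU_i .
$$

Take $U_i=(\pm y_i-b)_+$, where $b$ is optimal for $\operatorname{top}_{p_jn}(\pm y;[n])$, and use the same $b$ for the group. Then $\sum U_i\le\operatorname{top}_{p_jn}(\pm y;[n])$ and $\max U_i\le\sqrt n\|y\|$, and

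$$
m\operatorname{top}_{p_jn/m}(\pm y;G_{\ell j\pm})\le(1+\delta)\operatorname{top}_{p_jn}(\pm y;[n])+ms_0\sqrt n\|y\|+r_\ell .
$$

Multiply by $\zeta^{-j}/n$ and sum over the types. Since $\zeta^{-j}\le n^{(1-\delta)/2}$, we obtain numbers $R_\ell\ge0$ with

$$
Q_\ell(y)\le(1+\delta)Q_0(y)+m^2s_0n^{-\delta/2}\|y\|+R_\ell,\qquad\sum_\ell R_\ell\le s_1mQ_0(y).
$$

By (3.4), condition (2.6) holds with $B(y):=(1+2\delta)\Delta\|y\|$ and $\Gamma:=s_1m\Delta=O(\Delta\ln^3L)$. As $\Gamma\sqrt\gamma=o(\Delta)$, Lemma 2.1 allows us to take $\beta:=(1+3\delta)\Delta$.

To find $\alpha$, fix $\ell$. Give each component in $G_{\ell j\pm}$ the two-point distribution in $\mathcal P$ with variance one and mass $p_j$ at $\pm\sqrt{(1-p_j)/p_j}$. Let $Z$ count the components of the group that take this value. It is binomial, with mean at least $(1-\delta)p_jn/m$ by (i). Since $p_jn/m\ge n^\delta/m\to\infty$, we have $\mathbb E\min\{Z,p_jn/m\}\ge(1-2\delta)p_jn/m$. Therefore

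$$
\mathcal E(Q_\ell)\ge2(1-2\delta)\sum_{j=1}^J\sqrt{1-p_j}\ge2(1-3\delta)J=:\alpha .
$$

Finally, $2J\sim(1-\delta)\ln n/\ln(1/\zeta)$. Hence, for every fixed $M$,

$$
\lim_{L\to\infty}\frac{(\alpha/\beta)^2}{\ln(Mk_0)}=\Big(\frac{1-3\delta}{1+3\delta}\Big)^2\,\frac{1-\delta}{1+\delta}\cdot\frac{1-\zeta}{(1+\zeta)\ln(1/\zeta)} .
$$

The right hand side tends to $1/2$ as $\delta\to0$ and $\zeta\to1$. Lemma 2.2 with $\theta=\varepsilon/2$ completes the proof. ■

### 3.3 Unimodal Distributions and Finite Families

For symmetric unimodal distributions on $[-a,a]$, the uniform distribution is a greatest element [3], so $\kappa=1$. Adding a variance bound $0<\sigma^2<a^2/3$ destroys this property.

More generally, let $d=1$ in the centered case. Then *$\kappa>1$ whenever two distinct members of $\mathcal P$ attain the largest variance*. Indeed, a greatest element of $\mathcal C$ would dominate both and have the same variance. Two distributions that are comparable in the convex order and have equal finite variances coincide, which gives a contradiction. In the unimodal example, the two members are the uniform distribution on $[-\sqrt3\sigma,\sqrt3\sigma]$ and a mixture of $\delta_0$ with the uniform distribution on $[-a,a]$.

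If $\mathcal P$ has $m$ members, then (F3) applied to their uniform mixture gives $\kappa\le m$. The guarantee is thus independent of $k$, although (1.1) involves up to $m^k$ joint distributions.

Lastly, let $\mathcal P=\{\delta_z:z\in U\}$ with $U\subset\mathbb R^d_+$ compact. Then (1.1) is a robust optimization problem over $U^k$. We have $\delta_z\preceq\nu$ exactly when $z$ is bounded coordinatewise by the mean of $\nu$. Hence $\kappa$ is the least $t\ge1$ for which the coordinatewise maximum of $U$ is bounded by a point of $t\operatorname{conv}U$. For $U=\{z\in[0,1]^d:\sum z_i\le b\}$ with $1\le b\le d$, the threshold is $d/b$.

## 4 SAMPLE AVERAGE APPROXIMATION UNDER THE PRIOR

In this section we prove the algorithmic statements of Theorems 2.1 and 3.1. Consider a linear problem (2.3), and put

$$
h(x):=c\cdot x+\sum_{i=1}^{dk}[Q(x,\mathbf e_i)+Q(x,-\mathbf e_i)].
$$

For a sample $Y^1,\dots,Y^N$, let $\hat g_N(x):=N^{-1}\sum_s\phi(x,Y^s)$. Minimizing $h$ or $\hat g_N$ over $S$ is a linear program.

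**PROPOSITION 4.1** *Suppose that $f\le g\le tf$ on $S$. Let $R\ge1$ and $0<\varepsilon\le1/10$ be such that*

(i) *$h\le Rg$ on $S$;*

(ii) *one can sample in polynomial time a rational random vector $Y$, with entries bounded in absolute value by $R$, such that $|\mathbb E\,\phi(x,Y)-g(x)|\le\varepsilon g(x)$ on $S$.*

*Then ratio $t(1+4\varepsilon)/(1-4\varepsilon)$ is achievable, for the value and for decisions, in time polynomial in the input size, $R$ and $1/\varepsilon$.*

*Proof* First minimize $h$. If the minimum is zero, then $\phi(x,\cdot)\equiv0$ at the minimizer, and we are done. Otherwise $h\ge2^{-P}$ on $S$, where $P$ denotes a suitable polynomial in the input size.

Let $g'(x):=\mathbb E\,\phi(x,Y)$. Sublinearity, (i) and (ii) give

$$
0\le\phi(x,Y)\le Rh(x)\le2R^2g'(x).
$$

By Hoeffding's inequality, at a fixed $x$ the bound $|\hat g_N(x)-g'(x)|\le\varepsilon g'(x)$ fails with probability at most $2\exp(-N\varepsilon^2/(2R^4))$.

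By linear programming duality, $\phi(\cdot,Y)$ has Lipschitz constant at most $R\,2^P$. The diameter of $S$ is at most $2^P$, and $g'\ge2^{-P}/(2R)$. Take a net in $S$ of mesh $\varepsilon2^{-2P}/(8R^2)$. The logarithm of its cardinality is polynomial, so a union bound shows that a polynomial $N$ gives $|\hat g_N-g'|\le2\varepsilon g'$ on all of $S$, with probability at least $0.9$. On this event $|\hat g_N-g|\le4\varepsilon g$, and a minimizer $\hat x$ of $\hat g_N$ satisfies

$$
f^*\le f(\hat x)\le\frac{\hat g_N(\hat x)}{1-4\varepsilon}\le\frac{1+4\varepsilon}{1-4\varepsilon}\,tf^* .\qquad■
$$

*Proof of Theorem* 2.1(b) Choose $\nu\in\operatorname{conv}\mathcal P$ whose support spans $\mathbb R^d$. We claim that for some $r>0$,

$$
u(\xi)\le\int u\,d\nu\qquad\text{for }|\xi|\le r, \tag{4.1}
$$

whenever $u$ is admissible and, in the centered case, nonnegative with $u(0)=0$.

In the monotone case the mean of $\nu$ has positive coordinates, and (4.1) follows from Jensen's inequality. In the centered case, let $X\sim\nu$ have covariance matrix $C$, and put $\psi:=\frac12+X\cdot C^{-1}\xi$. For small $\xi$ we have $0\le\psi\le1$ and $\mathbb E[\psi X]=\xi$. Hence $u(\xi)\le\mathbb E\,u(\psi X)\le\mathbb E\,u(X)$, proving the claim.

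It follows that every distribution on the ball of radius $r$ is dominated by $\nu$, provided that it has mean zero in the centered case (subtract a tangent plane at $0$). Since the supports in $\mathcal P$ are bounded, $\kappa<\infty$. Take $\pi=D_\kappa\mu^*$, which has bounded support and dominates $\nu$. By (4.1), (F1) and $\delta_0\preceq\pi$,

$$
Q(x,\pm\mathbf e_i)\le r^{-1}\,\mathbb E_{\pi^{\otimes k}}[Q(x,\omega)].
$$

So condition (i) holds with $R=O(k)$.

For (ii), round each coordinate of a draw from $\pi$ at random, without bias, to an adjacent point of the grid $\eta\mathbb Z$, where $\eta>0$ is rational. The rounding error of a component is centered and has norm at most $\eta\sqrt d$. After multiplication by $\pm r/(\eta\sqrt d)$, its distribution is therefore dominated by $\pi$. By sublinearity and (F1), rounding all components changes $\mathbb E\,Q(x,\cdot)$ by a relative amount of at most $\eta\sqrt d/r$, whatever the value of $k$.

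The rounded distribution has finite support. Change its probabilities by factors between $(1+\eta)^{-1}$ and $1+\eta$ so that they become rational, keeping the mean zero in the centered case. This is possible because the constraints on the probabilities are rational linear equations. By (F3) and (F1), the expectation changes by a further factor of at most $1+\eta$ in either direction. For small $\eta$ we obtain a finite rational distribution, depending only on $\mathcal P$ and $\varepsilon$, whose $k$-fold product satisfies (ii). Proposition 4.1 now applies with $t=\kappa$. ■

*Completion of the proof of Theorem* 3.1(a) Take $\pi=\bar\pi$. By (3.3), $h\le6\sqrt k\,g$. If $U$ is uniform on $(0,1)$, then $(1-2U)/(2\sqrt{U(1-U)})$ has distribution $\bar\pi$. Project this variable onto $[-k^2,k^2]$ and compute the result from $O(\ln k)$ bits of $U$. This gives a rational approximation, bounded by $k^2$, with mean absolute error at most $k^{-2}$. By sublinearity, the expected loss changes by at most $k^{-2}h(x)\le6k^{-3/2}g(x)$. Adding unused components if necessary, assume that $k\ge16$. Proposition 4.1 then applies with $R=k^2$, $\varepsilon=6k^{-3/2}$ and $t=(1+\frac12\ln k)^{1/2}+\frac32$. ■
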